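# BlurSwitch: An Optimal Meta-Algorithm for Bounded-Influence Problems with Distributional Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study history-dependent online problems in which the prediction is a probability distribution over request sequences. Both the prediction and the true distribution may be arbitrarily correlated. The prediction error $W$ is their ordinary Wasserstein distance, with edit distance as the transport cost. For every problem with influence at most $F$, we construct a policy that retains the worst-case ratio of a given online oracle up to a slack $\epsilon$. Its regret against the best restartable policy for the unknown true distribution is $O(\sqrt{F\Lambda J}+FJ)$. Here $\Lambda$ is that policy's expected gap to the offline optimum, and $J=O(W\log(mT/W)+\log(T/\epsilon))$ for $T$ periods and $m$ request types. A lower bound matches this rate in $F,\Lambda,W,m$, and $T$ simultaneously. In lead-time quotation, $k$-server, and reusable resource allocation, every policy is restartable, so the benchmark is the optimal online policy. For point predictions, we also give a polynomial-time method that tolerates timing errors.

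## 1. Introduction

A learning-augmented algorithm should profit from an accurate prediction and survive an inaccurate one (Purohit et al. 2018, Lykouris and Vassilvitskii 2021). Chen et al. (2025) showed that both goals can be met in problems with *bounded influence*, where the past changes the future optimum by a bounded amount. Their algorithm, AdaSwitch, receives one predicted request sequence. Its loss relative to the offline optimum is linear in the period-by-period prediction error.

This form of prediction is demanding. When demand is random, any single sequence is typically wrong in a constant fraction of periods, even if the demand model is exactly right. A short delay also counts as many errors. Chen et al. leave open which error measures and switching rules suit distributional predictions, and whether regret against policy benchmarks can be controlled.

In this paper, we answer both questions. The decision maker receives a distribution $\mu$ over whole request sequences, and the requests follow an unknown distribution $\nu$. We assume no independence, Markov property, mixing, or stationarity. The error is the least expected number of edits that turns a sample of $\mu$ into a sample of $\nu$. The edits may depend on the entire sample, including its future.

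There are two obstacles. First, this error ignores when information becomes available. One early request can announce the whole future, and optimizing against $\mu$ can then lose $\Omega(T)$ at error one. Second, there are doubly exponentially many policies, so the usual bounds for combining experts are vacuous. We show that bounded influence overcomes both obstacles.

### 1.1. Our Contributions

**The BlurSwitch Meta-Algorithm.** BlurSwitch adds random edits to the prediction, computes a log-optimal mixture of policies for the result, and switches among those policies and the online oracle. Theorem 1 gives robustness on every sequence and regret $O(\sqrt{F\Lambda J}+FJ)$ under every $\nu$. The algorithm knows neither $W$ nor $\Lambda$, and no Lipschitz condition is needed. Apart from a term that vanishes with $T$, an error rate $\delta=W/T$ costs $O(\sqrt{F\delta\log(m/\delta)})$ per period.

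**A Matching Lower Bound.** Theorem 2 shows that the rate is optimal up to a universal constant when $W\ge2$ and $\epsilon\ge1/T$. Thus nearly linear dependence on the error is possible when hindsight has little value, and a square root is unavoidable otherwise. If $F$ is unbounded, a vanishing error rate can force linear regret.

**Explicit Implementations.** When every policy is restartable, it suffices to solve the stochastic control problem for the blurred prediction (Theorem 3). This covers all three applications of Chen et al. For point predictions in edit-Lipschitz problems, Theorem 4 uses only the offline oracle and loses $O(w\log 2w)$ at edit distance $w$, regardless of the influence. It also shows that a bound linear in $w$ is impossible.

## 2. Related Work

**Distributional Predictions.** Transport error has been used for binary search (Dinitz et al. 2024), single-stage decisions (Besbes et al. 2022), and allocation with independent arrivals (Jiang, Li, and Zhang 2020). For dependent processes, stability theory uses distances that account for the flow of information, such as the nested distance (Pflug and Pichler 2012, Gao et al. 2024). Blanchet et al. (2024) bound such distances by ordinary transport under smoothness assumptions, with constants that depend on the horizon. We know of no earlier per-period guarantee that is uniform in the horizon under ordinary transport error and arbitrary dependence.

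**Universal Prediction.** Hutter (2003) bounds the excess loss of Bayesian prediction by $O(\sqrt{\text{loss}\cdot\mathrm{KL}}+\mathrm{KL})$ when actions have no lasting effect. This is the closest precedent for our upper bounds. Ryabko and Hutter (2008) obtain asymptotic optimality in recoverable environments. Our mixture uses the optimality condition of log-optimal portfolios (Bell and Cover 1988), which Grünwald and Mehta (2020) apply to general losses. Our counting of edit scripts follows the classical proof that entropy is continuous in Ornstein's distance.

**Combining Online Algorithms.** Blum and Burch (2000) combine finitely many policies with switching costs. Daniely and Mansour (2019) also protect a designated baseline. Our switching rule uses multiple learning rates with correction terms, as in Koolen and van Erven (2015). Restarting from the realized history is taken from Chen et al. (2025).

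**Timing Errors.** Jiang, Panigrahi, and Sun (2020) study edit-distance error for weighted paging. The random walk of Chakraborty et al. (2016) aligns two strings online at quadratic cost. General algorithms for metrical task systems (Coester and Lee 2019) can track an alignment using randomization and two logarithmic factors. Theorem 4 is deterministic and has one such factor.

## 3. The Bounded-Influence Framework with Distributional Predictions

There are $T\ge2$ periods. In period $t$, a request $x_t$ arrives from a set $E$ of size $m\ge2$, and an action $a_t$ is then chosen from a finite set. The period's reward, or cost, is a known function of $(x_{1:t},a_{1:t})$ with values in $[0,1]$. Policies are nonanticipating and may randomize. Requests do not depend on the actions.

Write $\mathrm{Opt}_t$ for the offline optimum on $x_{1:t}$. Write $\mathrm{Opt}(\mathcal I,u)$ for the optimum on a continuation $u$ after a history $\mathcal I$.

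**Definition 1 (Chen et al. 2025).** The problem has *$f$-bounded influence* if $|\mathrm{Opt}(\mathcal I,u)-\mathrm{Opt}(\mathcal I',u)|\le f$ for all histories $\mathcal I,\mathcal I'$ of equal length and all continuations $u$.

We assume this property, except in Section 4.4, and fix any $F\ge\max\{f,1\}$.

**Shortfall and the Policy Benchmark.** The *shortfall* $S_t\ge0$ is the gap between $\mathrm{Opt}_t$ and the total reward or cost through period $t$. For a policy $\sigma$, let $s^\sigma_t(x)$ be its expected shortfall on $x$. Put $S(\sigma,x)=s_T^\sigma(x)$ and $S(\sigma,\nu)=\mathbb E_{x\sim\nu}S(\sigma,x)$. The regret of one policy against another is the difference of their shortfalls.

**Definition 2.** A policy $\sigma$ is *restartable on* $X\subseteq E^T$ if, after every history of any length $h$, some continuation policy satisfies
$$\mathbb E[S_t-S_h]\le s_t^\sigma(x)-s_h^\sigma(x)+F$$
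for all $t\ge h$ and all $x\in X$ that extend the history. If $X=E^T$, we call $\sigma$ *restartable*.

In words, one can join $\sigma$ late and lose at most $F$ relative to its own run. The benchmark is
$$\Lambda(\nu)=\inf\{S(\sigma,\nu):\sigma\text{ is restartable on the support of }\nu\}.$$
If all policies are restartable, $\Lambda(\nu)$ is the expected value of perfect information.

**Prediction Error.** Let $\mathrm{ed}$ denote edit distance, with unit costs for insertions, deletions, and substitutions. Define
$$W(\mu,\nu)=\min\mathbb E[\mathrm{ed}(x,y)],\qquad I(w)=w\ln\frac{17mT}{w},\qquad I(0)=0,$$
where the minimum is over all couplings of $x\sim\nu$ and $y\sim\mu$. The function $I$ is concave and increasing on $[0,T]$. Our upper bounds therefore also hold with Hamming distance as the transport cost.

**Online Oracles and Certificates.** As in Chen et al. (2025), an *$\eta$-online oracle* for rewards earns at least $\eta\,\mathrm{Opt}_t$ in expectation on every prefix. When restarted after $\mathcal I$, it earns at least $\eta\,\mathrm{Opt}(\mathcal I,u)-f$ on every continuation $u$. For costs, the corresponding upper bounds are $\eta\,\mathrm{Opt}_t$ and $\eta(\mathrm{Opt}(\mathcal I,u)+f)$. The next definition treats oracles and policies together.

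**Definition 3.** A *certificate* is a family of functions $M_t(x_{1:t})$ with $M_0=0$ and $0\le M_t-M_{t-1}\le F$ that has the following property. After every history of any length $h$, some continuation policy guarantees
$$\mathbb E[S_t-S_h]\le M_t-M_h+2F$$
for all continuations and all $t\ge h$. A *baseline* is a certificate $B$ together with a policy $\sigma_0$ such that $s_t^{\sigma_0}\le B_t$ always.

**Lemma 1.**

1. If $\sigma$ is restartable on $X$, some certificate satisfies $M_T(x)\le S(\sigma,x)+F$ on $X$. If $X=E^T$, then $\sigma$ and $B_t=\max_{u\le t}s_u^\sigma$ form a baseline.
2. An $\eta$-online oracle for rewards gives the baseline $B_t=(1-\eta)\mathrm{Opt}_t$.
3. An $\eta$-online oracle for costs gives the baseline $B_t=(\eta-1)\mathrm{Opt}_t$ if $F\ge\eta\max\{f,1\}$.

## 4. The BlurSwitch Meta-Algorithm

### 4.1. The Algorithm and Its Guarantee

**Algorithm 1 (BlurSwitch).** The inputs are $\mu$, a baseline $(B,\sigma_0)$, and $\epsilon\in(0,1]$. Set $n=\lceil\log_2T\rceil$ and $\alpha=\epsilon^2/72$.

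1. *Blur.* Draw $y\sim\mu$ and a uniform radius $r\in\{0,\ldots,T\}$. Then draw a uniform sequence in $E^T$ within edit distance $r$ of $y$. Let $\tilde\mu$ be its distribution.

2. *Choose experts.* For $j=1,\ldots,n$, set $\theta_j=2^{-j}(1+2^{-j})/(6F)$. Choose a finitely supported distribution $Q_j$ on certificates that maximizes
$$\mathbb E_{x\sim\tilde\mu}\ln Z_j(x),\qquad Z_j(x)=\mathbb E_{M\sim Q_j}e^{-\theta_jM_T(x)}.$$
Each atom $M$ of $Q_j$ becomes an expert $i$ with certificate $M^i=M$, rate $\kappa_i=2^{-j}$, and weight $q_i=\alpha Q_j(M)/n$. Expert $0$ has $M^0=B$, $\kappa_0=\epsilon/4$, and $q_0=1-\alpha$.

3. *Start conservatively.* Follow $\sigma_0$ through the first period $h$ with $B_h\ge F$, or to the end if there is none.

4. *Switch.* For $t\ge h$, put $N_i(t)=M^i_t-M^i_h$. Define $H(t)$ by
$$\sum_iq_ie^{g_i(t)}=1,\qquad g_i(t)=\frac{\kappa_i}{6F}\big[(1-\kappa_i)H(t)-(1+\kappa_i)N_i(t)\big],\tag{1}$$
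and let $p_i(t)\propto q_i\kappa_ie^{g_i(t)}$. In period $t+1$, follow an expert with distribution $p(t)$, coupling successive choices maximally. Whenever the expert changes, start its continuation policy from the realized history with fresh randomness. If the first expert is $0$, the run of $\sigma_0$ continues.

**Theorem 1.** *For every bounded-influence problem and every prediction $\mu$, the BlurSwitch policy $\pi$ has both of the following properties.*

*(a) For every sequence $x$, $S(\pi,x)\le(1+\epsilon)B_T(x)$. In particular, an $\eta$-online oracle yields robustness $\eta-\epsilon$ for rewards and $\eta+\epsilon(\eta-1)$ for costs, with no additive term.*

*(b) For every distribution $\nu$,*
$$S(\pi,\nu)\le\Lambda(\nu)+18\sqrt{F\Lambda(\nu)J}+50FJ,\qquad J=I(W(\mu,\nu))+2\ln\frac{12T}{\epsilon}.\tag{2}$$

*Proof idea.* Blurring turns small transport error into small relative entropy. Under the blurred prediction, log-optimality makes it exponentially unlikely that a given certificate substantially beats the mixture. This holds for every certificate, so the number of policies never enters the bound. A change of measure transfers the comparison to $\nu$. Finally, $H$ pays for both the experts' certificates and all restarts. Section EC.2 gives the proof.

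The proof has two further consequences. The first removes the dependence on $m$ for regular distributions, using an observation of Polyanskiy and Wu (2016).

**Corollary 1.** *Let $d$ be any metric on $E^T$, with transport distance $W_d$. Let $\mathcal N_\beta$ be the set of distributions whose log-probabilities are $\beta$-Lipschitz in $d$. Replace $\tilde\mu$ by a member of $\mathcal N_\beta$ nearest to $\mu$ in $W_d$. Then (a) holds, and (2) holds for every $\nu\in\mathcal N_\beta$ with $4\beta W_d(\mu,\nu)$ in place of $I(W(\mu,\nu))$.*

**Corollary 2.** *Let $\sigma$ be restartable and $J_0=2\ln(12T/\epsilon)$. Let every $Q_j$ be the point mass on the certificate of $\sigma$. Then (a) holds and, for every $x$,*
$$S(\pi,x)\le S(\sigma,x)+18\sqrt{FJ_0\,S(\sigma,x)}+50FJ_0.$$

### 4.2. A Matching Lower Bound

**Theorem 2.** *There is a universal $c>0$ with the following property. Fix integers $m\ge2$, $F\ge1$, and $T\ge2(F+1)$, and reals $w\in[2,T]$ and $\Lambda\in[0,T]$. There are an $F$-bounded-influence problem, in which all policies are restartable, and a prediction $\mu$ such that every policy $\pi$ satisfies*
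$$S(\pi,\nu)-\Lambda(\nu)\ge c\min\big\{T,\ \sqrt{F\Lambda I(w)}+FI(w)\big\}$$
*for some $\nu$ with $W(\mu,\nu)\le w$ and $\Lambda(\nu)\le\Lambda$.*

The policy may know $w$ and $\Lambda$ and need not be robust. The construction uses only substitutions. Regret never exceeds $T$, and $\ln(T/\epsilon)=O(I(w))$ for $\epsilon\ge1/T$. Theorems 1 and 2 therefore determine the minimax regret up to a constant factor. Taking $w=T/F$ gives linear regret at error rate $1/F$.

Both the blurring step and the restriction on the benchmark are needed.

**Proposition 1.**

1. In some $1$-bounded-influence problem, a prediction with full support has error at most $1$, yet its optimal policy has regret $\Omega(T)$.
2. In some $2$-bounded-influence problem, there is a prediction for which every policy has regret $\Omega(T)$ against unrestricted policies under some $\nu$ with error at most $1$.

### 4.3. BlurSwitch with a Stochastic Planner

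When all policies are restartable, dynamic programming can replace the optimization over certificates.

**Theorem 3.** *Suppose every policy is restartable, and let $\sigma^*$ be a deterministic optimal policy for $\tilde\mu$. For every $\nu$, with $K=I(W(\mu,\nu))+\ln(T+1)$,*
$$S(\sigma^*,\nu)\le\Lambda(\nu)+29\sqrt{F\Lambda(\nu)K}+200FK+3F.$$

The distribution $\tilde\mu$ does not depend on the problem, so one blurred prediction serves all such problems. Applying Corollary 2 to $\sigma^*$ and using Jensen's inequality recovers Theorem 1 up to constants.

### 4.4. Point Predictions with Timing Errors

A problem is *$b$-edit-Lipschitz* if $|\mathrm{Opt}(\mathcal I,u)-\mathrm{Opt}(\mathcal I,u')|\le b\,\mathrm{ed}(u,u')$ for every history $\mathcal I$ and all continuations $u,u'$ through period $T$. This subsection makes no assumption on the influence.

**Theorem 4.** *Let the prediction be a sequence $y$, and write $w=\mathrm{ed}(x,y)$.*

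*(a) Every $b$-edit-Lipschitz problem has a deterministic policy with shortfall $O(bw\log 2w)$, and zero shortfall when $w=0$. It uses $T$ calls to an exact offline oracle and polynomial additional time.*

*(b) For some $c>0$ and infinitely many $T$, there are a $1$-edit-Lipschitz problem and a prediction for which no randomized policy has expected shortfall at most $cw\sqrt{\ln T}$ on every $x$.*

*Proof idea.* At each scale $s=1,2,4,\ldots$, we predict the requests to accuracy $O(s)$ using $O(w/s)$ revisions. We then splice these predictions so that a revision at scale $s$ costs $O(s)$. The lower bound hides an independent drift at every scale. The drifts partly cancel in the edit distance, but the policy pays for each separately.

## 5. Applications

Every policy is restartable in the three applications of Chen et al. (2025). In each case, we simulate the policy from period 1 on the observed requests and join the simulated run.

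**Online Lead-Time Quotation.** With patience limit $\ell$, divide rewards by $\ell$ and copy the simulated quotations. Inherited reservations affect at most $\ell-1$ slots. We may take $F=\ell$ and $m=\ell+1$.

**The $k$-Server Problem and Caching.** On a finite metric space of diameter at most $1$, move the server with the same label as in the simulation. Only each server's first move can cost more, so $F=k$. Deleting a request cannot raise the optimum, and inserting one raises it by at most $2$. Hence Theorem 4(a) also applies, with $b=2$ for every $k$.

**Online Reusable Resource Allocation.** With duration $D$, reject requests for $D-1$ periods and then copy the successful simulated assignments. We may take $F=D$, with $m$ the number of possible eligibility sets.

In all three cases, (2) bounds the regret against the optimal online policy that knows $\nu$. By Lemma 1, any competitive algorithm supplies a baseline. For example, the $(1-1/e)$-competitive algorithm of Cheng (2026) gives robustness $1-1/e-\epsilon$ for reusable resources. Section EC.3 shows that the regret bound is tight for this application itself.

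## 6. Managerial Interpretation and Implementation Considerations

**Using a forecast.** A model may be accurate about whole trajectories while relying too heavily on a few early signals. Blurring allows later evidence to overrule those signals. The resulting loss depends on the cost of recovering from a decision, the value of hindsight, and the forecast error. It does not depend on how long demand correlations last.

**Computation.** Algorithm 1 is not a polynomial-time algorithm in general. Theorem 3 replaces its main optimization by a standard stochastic control problem, which may still be large. Only Theorem 4(a) is polynomial given an offline oracle.

## 7. Conclusion and Future Directions

Under bounded influence, ordinary transport error controls the value of an arbitrarily correlated prediction, and the optimal regret rate is compatible with worst-case robustness. Efficient implementations for structured demand models remain to be found. Theorem 4 also leaves a gap between a logarithmic factor and its square root.

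# Electronic Companion

## EC.1. Preliminary Bounds and Proof of Lemma 1

The increments of $\mathrm{Opt}_t$ lie in $[0,1]$, so $|S_t-S_{t-1}|\le1$. For every history $\mathcal I$ with requests $x_{1:h}$,
$$|\mathrm{Opt}_t-\mathrm{Opt}_h-\mathrm{Opt}(\mathcal I,x_{h+1:t})|\le f.\tag{3}$$
For one direction, extend an optimal solution for $x_{1:h}$ optimally. For the other, split an optimal solution for $x_{1:t}$ at $h$. In each case, bounded influence replaces the intermediate history by $\mathcal I$.

No continuation beats $\mathrm{Opt}(\mathcal I,x_{h+1:t})$, so (3) implies
$$S_t\ge S_h-f\qquad(h\le t).\tag{4}$$

We also use the change-of-measure inequality, a consequence of Jensen's inequality:
$$\mathbb E_\rho e^\varphi\le1\quad\Longrightarrow\quad\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\Vert\rho).\tag{5}$$

*Proof of Lemma 1.* For part 1, set $M_t=\max_{u\le t}s_u^\sigma$ while $x_{1:t}$ is a prefix of a member of $X$. Afterward, increase $M_t$ by one per period. On prefixes of $X$, (4) gives $M_t-F\le s_t^\sigma\le M_t$. Hence
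$$s_t^\sigma-s_h^\sigma+F\le M_t-M_h+2F.$$
After the requests leave these prefixes, each increment of $M$ covers any increment of $S$. This proves part 1.

For parts 2 and 3, combine the restarted oracle guarantee with (3). For rewards, this gives
$$\mathbb E[S_t-S_h]\le(1-\eta)(\mathrm{Opt}_t-\mathrm{Opt}_h)+2f.$$
For costs, it gives $(\eta-1)(\mathrm{Opt}_t-\mathrm{Opt}_h)+2\eta f$. The increments of $B$ are at most $F$, and the initial oracle guarantee gives $s_t^{\sigma_0}\le B_t$. ∎

## EC.2. Proof of Theorem 1

**Lemma EC.1 (Blurring).** $\mathrm{KL}(\nu\Vert\tilde\mu)\le I(W(\mu,\nu))+\ln(T+1)$.

*Proof.* Fix $1\le r\le T$. A script with at most $r$ edits is specified by a nondecreasing list of $r$ locations among $T+1$, with one label per entry. A label is an inserted symbol, a substituted symbol, a deletion, or no operation. Thus an edit ball of radius $r$ has size at most
$$\binom{T+r}{r}(2m+2)^r\le\Big(\frac{6emT}{r}\Big)^r\le e^{I(r)}.$$
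The blurring kernel $G$ therefore satisfies $G(x\mid y)\ge e^{-I(\mathrm{ed}(x,y))}/(T+1)$.

Let $\gamma$ be an optimal coupling. Taking marginals does not increase relative entropy, so
$$\mathrm{KL}(\nu\Vert\tilde\mu)\le\mathbb E_\gamma\ln\frac{\gamma(x\mid y)}{G(x\mid y)}\le\ln(T+1)+\mathbb E_\gamma I(\mathrm{ed}(x,y)).$$
Concavity of $I$ completes the proof. ∎

**Lemma EC.2 (Log-optimality).** The distribution $Q_j$ exists. For every certificate $M$ and every $\nu$,
$$\mathbb E_\nu[-\ln Z_j]\le\theta_j\mathbb E_\nu M_T+\mathrm{KL}(\nu\Vert\tilde\mu).$$

*Proof.* Represent continuation policies as mixtures of the finitely many deterministic ones. The conditions in Definition 3 are then linear, so the certificates form a compact set. The convex hull of the vectors $e^{-\theta_jM_T}$ is a compact subset of $(0,1]^{E^T}$. The function $Z\mapsto\mathbb E_{\tilde\mu}\ln Z$ attains its maximum there, at a finite mixture $Z_j$.

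Its derivative at $Z_j$ in the direction $e^{-\theta_jM_T}-Z_j$ is nonpositive. That is,
$$\mathbb E_{\tilde\mu}\big[e^{-\theta_jM_T}/Z_j\big]\le1.$$
Now apply (5). ∎

**Lemma EC.3 (Switching).** If Step 4 is reached on $x$, then
$$S(\pi,x)\le B_h+2F(1-p_0(h))+H(T).$$

*Proof.* Interpolate each $N_i$ linearly between integer times. Equation (1) defines a piecewise smooth function $H$ with $H(h)=0$. Differentiating (1) gives
$$\sum_ip_i\big[(1-\kappa_i)H'-(1+\kappa_i)N_i'\big]=0.$$
Hence $H'\ge0$ and
$$H'=\sum_ip_iN_i'+\sum_ip_i\kappa_i(H'+N_i').\tag{6}$$
Since $p_i'=p_i(g_i'-\sum_lp_lg_l')$ and $\kappa_i\le1/2$,
$$\tfrac12\Vert p'\Vert_1\le\sum_ip_i|g_i'|\le\frac1{4F}\sum_ip_i\kappa_i(H'+N_i').$$
Let $V=\frac12\int_h^T\Vert p'\Vert_1$. Integrating (6) gives
$$H(T)\ge\int_h^T\sum_ip_iN_i'+4FV.\tag{7}$$

The sequence of experts depends only on $x$ and the switching coins. Conditional on that sequence, every run of an expert has fixed endpoints. The initial run of $\sigma_0$ adds expected shortfall at most its increment of $B$. Each later run adds at most its certificate increment plus $2F$. The expected number of later runs is at most $1-p_0(h)+V$.

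Finally, $0\le N_i'\le F$. Using $p(t-1)$ throughout period $t$ therefore adds at most $FV$ to the integral in (7). Summing these terms and applying (7) proves the lemma. ∎

If Step 4 is never reached, then $S(\pi,x)\le B_T<F$. This proves (a) in that case, and we set $H(T)=0$ for such $x$. Otherwise, $F\le B_h\le2F$.

*Robustness.* Keeping only expert $0$ in (1) gives
$$H(T)\le\frac{1+\kappa_0}{1-\kappa_0}N_0(T)+\frac{6F\ln(1/q_0)}{\kappa_0(1-\kappa_0)}\le(1+\epsilon)(B_T-B_h)+\frac{64\alpha F}{\epsilon}.$$
Also,
$$1-p_0(h)\le\frac{\alpha/2}{(1-\alpha)\epsilon/4}\le\frac{4\alpha}{\epsilon}.$$
The additive terms in Lemma EC.3 thus total at most $72\alpha F/\epsilon=\epsilon F\le\epsilon B_h$. This proves (a).

*Error-dependent bound.* Keep only the experts from $Q_j$ in (1), and put $\kappa=2^{-j}$. Since $N_i(T)\le M_T^i$,
$$\frac\alpha n\exp\Big(\frac{\kappa(1-\kappa)H(T)}{6F}\Big)Z_j(x)\le1.\tag{8}$$
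This also holds when Step 4 is not reached. By Lemma EC.1,
$$\mathrm{KL}(\nu\Vert\tilde\mu)+\ln(n/\alpha)\le J.$$
Let $\sigma$ be restartable on the support of $\nu$, and put $A=S(\sigma,\nu)+F$. Take logarithms and expectations in (8). Lemmas 1 and EC.2 give
$$\mathbb E_\nu H(T)\le\frac{1+\kappa}{1-\kappa}A+\frac{6FJ}{\kappa(1-\kappa)}\le A+4\kappa A+\frac{12FJ}{\kappa}.$$

Let $\kappa^*=\sqrt{3FJ/A}$. Since $J\ge4$ and $A\le T+F$, we have $\kappa^*\ge1/T$.

- If $\kappa^*<1/2$, some available rate lies in $(\kappa^*/2,\kappa^*]$. The last two terms then sum to at most $10\sqrt{3FJA}$.
- Otherwise $A\le12FJ$, and $\kappa=1/2$ bounds their sum by $48FJ$.

Lemma EC.3 gives $S(\pi,\nu)\le4F+\mathbb E_\nu H(T)$. In both cases,
$$S(\pi,\nu)\le S(\sigma,\nu)+18\sqrt{FJ\,S(\sigma,\nu)}+50FJ.$$
Taking the infimum over $\sigma$ proves (b). ∎

*Proof of Corollary 1.* The argument above uses $\tilde\mu$ only through a bound on relative entropy. The set $\mathcal N_\beta$ is compact, so a nearest member $\rho$ exists. For $\nu\in\mathcal N_\beta$, we have $W_d(\nu,\rho)\le2W_d(\mu,\nu)$, and $\ln(\nu/\rho)$ is $2\beta$-Lipschitz. Since $\mathbb E_\rho\ln(\nu/\rho)\le0$,
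$$\mathrm{KL}(\nu\Vert\rho)\le(\mathbb E_\nu-\mathbb E_\rho)\ln(\nu/\rho)\le4\beta W_d(\mu,\nu).\qquad∎$$

*Proof of Corollary 2.* Here $Z_j=e^{-\theta_jM_T}$. The calculation following (8) applies to each $x$, with no relative entropy term. ∎

## EC.3. Supplementary Proofs for Section 4.2

### Proof of Theorem 2

*The problem.* The first $\lfloor T/2\rfloor$ periods form a header and pay nothing. They are followed by
$$R=\Big\lfloor\frac{\lceil T/2\rceil}{F+1}\Big\rfloor\ge\frac T{8F}$$
rounds of $F+1$ periods. In the first period of a round, the action guesses the next request, which we call the round's coin. Each of the next $F$ periods pays one if the guess is correct. Leftover periods pay nothing.

A history affects only the current round. The influence is therefore at most $F$, and copying a simulated run restarts any policy.

*The headers.* Take $v=\lfloor w/2\rfloor$ disjoint header blocks of length $\ell=\lfloor\lfloor T/2\rfloor/v\rfloor$. Allow at most one nonzero symbol per block and none elsewhere. This gives $(1+\ell(m-1))^v$ headers at pairwise Hamming distance at most $w$. They can encode
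$$N_0=\lfloor v\log_2(1+\ell(m-1))\rfloor=\Omega(I(w))$$
bits. Put $N=\min\{N_0,R\}\ge1$. Let $g$ be the largest odd integer not exceeding $\min\{1+2\Lambda/(FN),R/N\}$. It is at least one third of this minimum.

*The distributions.* The first $Ng$ coins are independent fair bits, arranged in $N$ groups of size $g$. All other requests after the header are zero. Let $\vartheta\in\{0,1\}^N$ list the group majorities. For $\xi\in\{0,1\}^N$, let $\nu_\xi$ be the distribution whose header encodes $\vartheta\oplus\xi$. Set $\mu=\nu_0$. Coupling the coins identically gives $W(\mu,\nu_\xi)\le w$.

*The regret.* A policy that knows $\xi$ can guess the majority throughout each group. Its shortfall is at most $FN(g-1)/2\le\Lambda$. Its expected number of correct guesses per group is $(g+\mathbb E|Y|)/2$, where $Y$ is a sum of $g$ independent signs. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{g/3}.$$

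If $\xi$ is uniform, the header is independent of the coins. Any fixed policy then makes $g/2$ correct guesses per group in expectation. For some $\xi$, its regret is therefore at least
$$\frac{FN}2\sqrt{\frac g3}\ge\frac16\min\Big\{\sqrt{F^2N^2+2FN\Lambda},\ F\sqrt{NR}\Big\}=\Omega\big(FN+\sqrt{FN\Lambda}\big).$$
The last step uses $R\ge N$ and $FR\ge T/8\ge\Lambda/8$. Either $N=R$, and this is $\Omega(T)$, or $N=\Omega(I(w))$. ∎

*Reusable resources.* The same bound holds for reusable resources with $F=D\ge2$, $m\ge3D$, and $T\ge4D$. Let $r=\lfloor D/2\rfloor$, and take resources $A_i,B_i$ for $i\le r$. A round has three parts:

1. the eligibility sets $\{A_1,B_1\},\ldots,\{A_r,B_r\}$;
2. either $\{A_1\},\ldots,\{A_r\}$ or $\{B_1\},\ldots,\{B_r\}$, according to the coin;
3. $D$ empty requests.

Each pair yields two if its first assignment anticipates the coin, and at most one otherwise. Thus a round has stake $r\ge D/3$ and length at most $2D$. The nonzero header symbols are singleton requests for $m-3r-1$ further resources, on which greedy acceptance is offline optimal. The calculation above changes only by constant factors.

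### Proof of Proposition 1

For part 1, pay one in each period $t\ge2$ if the preceding action guessed the bit $x_t$. Under $\mu$, the bit $x_1$ is fair, and each later bit independently equals $x_1$ with probability $2/3$. The optimal policy always guesses $x_1$.

Obtain $\nu$ by replacing $x_1$ with an independent fair bit, so $W\le1$. That policy now has accuracy $1/2$. Guessing that all later bits equal $x_2$ has accuracy $5/9$ from period 3 onward. The regret is $\Omega(T)$.

For part 2, let $T=2n+1$. The first action also selects a parity, and correct guesses are paid only in periods of that parity. Continuation optima differ by at most one for the parity and one for the pending guess. The influence is therefore at most $2$.

Under $\mu$, the fair bit $x_1$ names a parity. Later requests of that parity are zero, and the others are independent fair bits. Obtain $\nu$ by flipping $x_1$. Under either distribution, a suitable policy earns $n$. Under their equal mixture, $x_1$ says nothing about the predictable parity, so every policy earns at most $3n/4$. ∎

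## EC.4. Proof of Theorem 3

Let $U(x_{1:t},a_{1:t})$ be the least conditional expectation of $S_T-S_t$ under $\tilde\mu$. A policy that plays $a'_{1:t}$ and then continues optimally is restartable. Hence
$$|U(x_{1:t},a_{1:t})-U(x_{1:t},a'_{1:t})|\le F.\tag{9}$$

Let $\sigma$ be a deterministic optimal policy for $\nu$. Write $S_t^*,U_t^*$ for the quantities along the run of $\sigma^*$, and $S_t,U_t$ for those along the run of $\sigma$. Since $\tilde\mu$ has full support, $\sigma^*$ is optimal from every history it reaches. Under $\tilde\mu$, the process $S_t^*+U_t^*$ is therefore a martingale, and $S_t+U_t$ is a submartingale. Their difference $Y_t$ is a supermartingale, with
$$Y_0=0,\qquad Y_T=S_T^*-S_T,\qquad|Y_t-(S_t^*-S_t)|\le F.$$

We measure time by shortfall. Put $C_t=\max_{u\le t}S_u^*+\max_{u\le t}S_u$. Let $\tau_i$ be the first time that $C_t\ge iF$, capped at $T$. The increments of $C$ are at most $2$, so it grows by at most $3F$ between $\tau_{i-1}$ and $\tau_i$. By (4), each shortfall stays within $F$ of its running maximum. Together with (9), this gives
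$$|Y_{\tau_i}-Y_{\tau_{i-1}}|\le7F.$$

Let $N$ count the indices $i\ge1$ with $\tau_{i-1}<T$. Then
$$N\le1+C_T/F\le3+(S_T^*+S_T)/F.$$
The event $\{\tau_{i-1}<T\}$ is known at time $\tau_{i-1}$, and the $i$th increment vanishes outside it. Optional stopping and Hoeffding's lemma therefore give, for every $\lambda>0$,
$$\mathbb E_{\tilde\mu}\exp(\lambda Y_T-25\lambda^2F^2N)\le1.$$

Take $\lambda=\kappa/(25F)$ with $0<\kappa\le1/2$. By (5) and Lemma EC.1,
$$(1-\kappa)S(\sigma^*,\nu)\le(1+\kappa)\Lambda(\nu)+3\kappa F+25FK/\kappa.$$
Consequently,
$$S(\sigma^*,\nu)\le(1+4\kappa)\Lambda(\nu)+3F+50FK/\kappa.$$
If $\Lambda(\nu)\le50FK$, take $\kappa=1/2$. Otherwise, take $\kappa=\sqrt{25FK/(2\Lambda(\nu))}$. Each choice gives the stated bound. ∎

## EC.5. Proof of Theorem 4

For an interval of periods $A$, write $d_A(u,v)=\mathrm{ed}(u_A,v_A)$. This is a pseudometric. Adding a period at either end of $A$ increases it by zero or one, by the diagonal monotonicity of edit distance (Ukkonen 1985).

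Extend $y$ in both directions with a fixed symbol, and put $y^z_t=y_{t+z}$. Changing the offset $z$ by one on a suffix of $A$ costs at most two edits.

### Upper Bound

**Lemma EC.4.** For every integer $s\ge1$, a polynomial-time online procedure divides time into epochs and names a shift of $y$, the *leader*, at the start of each. It has the following properties.

1. At most $29w/s$ epochs end.
2. On every interval within an epoch, the leader is within edit distance $15s$ of $x$.
3. If $s=1$, the leader errs only in a period that ends an epoch.

*Proof.* We use weighted majority. A candidate is a pair $(h,z)$ with $z\in s\mathbb Z$. Initially there is one candidate, $(0,0)$, with weight one. Candidate $(h,z)$ fails at the first $t$ with $d_{(h,t]}(x,y^z)>5(s-1)$. It is replaced by the candidates $(t,z+js)$, $j\in\mathbb Z$, each receiving the fraction $2^{-|j|}/6$ of its weight. These fractions sum to $1/2$. Discard offsets with $|z|>T+s$ and merge equal candidates, leaving polynomially many.

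*Choosing the leader.* When an epoch starts after period $h$, record the current candidates and weights. For each recorded candidate, find the largest $t\le T$ such that a strict weighted majority of recorded candidates lies within $10(s-1)$ of it in $d_{(h,t]}$. The leader is a candidate that maximizes this $t$. The epoch ends once at least half of the recorded weight has failed. Each completed epoch thus multiplies the total weight by at most $3/4$.

Suppose the epoch has not ended by the close of period $t$. The surviving recorded candidates form a strict majority, and each is within $5(s-1)$ of $x$ on $(h,t]$. By its choice, the leader is also within $10(s-1)$ of a strict majority on this interval. The two majorities intersect, so the leader is within $15(s-1)$ of $x$. The final period adds at most one. This proves properties 2 and 3.

*Counting epochs.* Fix an optimal alignment. Let $\zeta_t$ be the offset of $x_t$ if it is copied from $y$, and let $\zeta_t=\zeta_{t-1}$ otherwise, with $\zeta_0=0$. The total variation of $\zeta$ is at most $w$. Starting from $z_0=0$, let $z_t$ move one step toward $\zeta_t$ whenever $z_{t-1}\ne\zeta_t$. It moves at most $w$ times.

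Call a period bad if $z$ moves or $x_t$ is not copied. There are at most $2w$ bad periods, and $x_t=y_{t+z_t}$ in all others. If $(h,t]$ contains $\beta$ bad periods, then
$$d_{(h,t]}(x,y^z)\le3\beta+2|z-z_h|.$$

Follow a line of descendants that satisfy $|z-z_h|\le s-1$. Such a candidate can fail only when $\beta\ge s$. It then has a suitable child with $|j|\le3\beta/s$, which receives a fraction at least $2^{-6\beta/s}$ of its weight. The total weight thus never falls below $2^{-12w/s}$. Since $12/\log_2(4/3)<29$, property 1 follows. ∎

*Splicing the scales.* Run the lemma for $s=2^j$, $j=0,\ldots,L$, where $L$ is least with $2^L>29T$. Let $u_j$ be the current leader at level $j$. No epoch ends at level $L$, so $u_L=y$.

Set $v_L=y$. For $j<L$, build $v_j$ at time $0$ and rebuild it whenever an epoch of level at least $j$ ends, working from higher levels to lower ones. At time $h$, take the largest $t'\le T$ such that
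$$d_{(h,t']}(u_j,v_{j+1})\le45\cdot2^j.$$
Let $v_j$ equal $u_j$ on $(h,t']$ and $v_{j+1}$ afterward. Until the next rebuild, the remaining suffixes of $v_j$ and $v_{j+1}$ are within distance $45\cdot2^j$.

We claim that $v_j$ and $u_j$ agree in the current period, for every $j$ and every period $t$. Use downward induction on $j$, and let $h$ be the last time before $t$ at which $v_j$ was built. During $(h,t]$, none of $u_j,u_{j+1},v_{j+1}$ changes, and $v_{j+1}=u_{j+1}$ there by induction. Property 2 gives
$$d_{(h,t]}(u_j,v_{j+1})\le15\cdot2^j+15\cdot2^{j+1}.$$
Hence $t'\ge t$, which proves the claim.

It follows that $v_0$ mispredicts at most $29w$ requests. If $j$ is the highest level whose epoch ends at some time, the old and new suffixes of $v_0$ both lie within $90\cdot2^j$ of the unchanged $v_{j+1}$. The revision thus has size at most $180\cdot2^j$. By property 1, each level contributes $O(w)$ in total, and only levels with $2^j\le29w$ contribute. The total size of all revisions is $O(w\log2w)$.

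*The policy.* In period $t$, compute an optimal plan for $x_t$ followed by the remaining suffix of $v_0$, and execute its first action. Consider the realized value plus the optimum for the currently predicted suffix. This quantity starts at the offline optimum of $y$ and ends at the policy's value. Executing an optimal first action leaves it unchanged, and each edit of the predicted suffix changes it by at most $b$. The offline optima of $x$ and $y$ differ by at most $bw$. This proves (a). ∎

### Lower Bound

*The problem.* There are $2^n$ blocks of binary requests, each preceded by one extra period. In that period, the action guesses the whole block. The block's cost is its edit distance from the guess, charged through the increments of the prefix distance.

An offline continuation guesses all later blocks exactly. Its optimum is thus the remaining cost of the current block, which is $1$-edit-Lipschitz by monotonicity. The full offline optimum is zero.

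*The sequences.* Put $U=8^n$, and let $q_i$ be the largest power of two dividing $i$. Block $i$ of $y$ contains $2^nU$ ones at spacing $q_iU$, with $n2^nU$ zeros on each side. All other requests are zero. Thus $\ln T=\Theta(n)$.

For each $j=1,\ldots,n$ and each dyadic interval of $2^j$ block indices, draw an independent variable. It equals $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $\Delta_i$ be the sum of the variables whose intervals contain $i$ in their first half, and let $z_i=\sum_{l\le i}\Delta_l$. Obtain $x$ by moving the ones of block $i$ to the right by $(z_i\bmod q_i)U$.

*The edit distance.* Moving them by $z_iU$ instead would require at most $2U\sum_i|\Delta_i|$ insertions and deletions of zeros. The resulting sequence differs from $x$ in at most $2(n2^n+1)\le U$ positions per block. Since $\mathbb E|\Delta_i|\le\sqrt n$,
$$\mathbb E[w]\le3\sqrt n\,2^nU.$$

*The online cost.* Fix $i$ with $q_i=2^j\ge2$. Condition on all variables except that of the interval of length $2^j$ ending at $i$. For each earlier index $l$, this variable contributes a multiple of $q_l$ to $z_l$, so it does not affect earlier blocks. With probability $1/2$, it changes $z_i$ by $q_i/2$ modulo $q_i$.

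The two possible versions of block $i$ have edit distance at least $q_iU/2$. Indeed, matching a one of the first version to a one of the second requires at least that offset, while matching none costs at least $2^nU$. Every guess therefore has expected cost at least $q_iU/4$.

Since $\sum_{i\text{ even}}q_i\ge n2^{n-1}$, the expected shortfall is at least
$$\frac{n2^nU}8\ge\frac{\sqrt n}{24}\,\mathbb E[w].$$
This proves (b). ∎
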